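# Sharp Bandwidth Conditions for the Consistency of Minimum-Entropy Estimators of Location

Claude

*Autonomous unpublished manuscript*

**Abstract**

A centre of symmetry can be estimated by minimizing a kernel estimate of the entropy of the symmetrized residuals. Wolsztynski, Thierry and Pronzato [17] proved weak consistency of a truncated leave-one-out version on the line. They assumed a compact parameter set, a smooth positive error density, and a bandwidth of order about $n^{-\alpha}$ with $\alpha<1/3$.

We first study the untruncated plug-in entropy, minimized over all of $\mathbb R^d$. The bandwidths satisfy $h_n\le1$, and the kernel is Lipschitz and radially non-increasing, with a finite $d$-th moment. We prove that the estimator is consistent for **every** symmetric error law if and only if
$$\liminf_{n\to\infty} n^3h_n^{2d}/\log n>0 .$$
Convergence is then almost sure, and the errors need have neither a density nor any moment. For square-integrable error densities, $n^2h_n^d/\log^2n\to\infty$ suffices, and the exponent 2 is sharp for compactly supported kernels.

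For the criterion of [17] itself, we replace smoothness by boundedness and a lower-envelope condition. We obtain almost sure uniform convergence for all $0<\alpha<1$ when the truncation level grows slowly enough, and divergence for $\alpha>1$.

**Keywords:** entropy, semi-parametric models, centre of symmetry, universal consistency, undersmoothing, self-bounding functions

## 1 Minimum-entropy estimation of a centre of symmetry: problem statement

We observe
$$Y_i=\bar\theta+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$
where $\bar\theta$ is an unknown point of a closed set $\Theta\subset\mathbb R^d$. The errors are i.i.d. with an unknown law $P$ that is symmetric, meaning that $\varepsilon_1$ and $-\varepsilon_1$ have the same distribution. When $P$ has a density we call it $f$. We write $|\cdot|$ for the Euclidean norm, $H(p)=-\int p\log p$ for the entropy of a density $p$, and $K_h=h^{-d}K(\cdot/h)$ for a kernel with bandwidth $h$.

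Since $P$ is unknown, the likelihood cannot be computed. Pronzato and Thierry [14] proposed instead to minimize a kernel estimate of the entropy of the symmetrized residuals. The main theorem of [17] (see also [18]) gives weak consistency for $d=1$ and compact $\Theta$. It requires a positive differentiable density with monotone tails and finite Fisher information, and a bandwidth of order about $n^{-\alpha}$ with $\alpha<1/3$.

Related procedures include Stone's adaptive estimator [16], Beran's minimum Hellinger distance estimator of location [3], and the kernel likelihood estimators of [20, 19]. For the Rényi entropy of order two, Fan, Hu, Wu and Zhou [7] prove consistency in homoscedastic regression with a bounded error density when $h_n\to0$ and $nh_n^4\to\infty$. Consistency of kernel entropy estimates, uniformly in the bandwidth, is studied in [6]. Paninski and Yajima [13] show that entropy can still be estimated with bandwidths of order $1/n$. Other estimators of a centre of symmetry work for arbitrary symmetric laws [10, 9], so the issue here is the behaviour of the entropy criterion.

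We ask exactly which bandwidths make the minimizer consistent when only symmetry is assumed. We know of no earlier answer. The answer found below includes bandwidths so small that, for a bounded density, almost every observation is isolated and the criterion no longer estimates the entropy.

Section 2 defines the criteria and gives the representation on which the proofs rest. Section 3 states the results, and Section 4 lists what remains open. The proofs are in the Appendix.

## 2 Entropy of the symmetrized residuals

### 2.1 The population criterion

Put $t=\theta-\bar\theta$ and $e_i(\theta)=Y_i-\theta=\varepsilon_i-t$. If $f$ exists and has finite entropy, the symmetrized residuals $\pm e_i(\theta)$ have entropy
$$H(\theta)=H\Big(\frac{f(\cdot+t)+f(\cdot-t)}2\Big)\ \ge\ H(f). \tag{2}$$
By strict concavity, equality forces $f$ to have period $2t$, so $t=0$. This is the basis of the proof in [17]. It is unavailable for a general $P$, for which $H(\theta)$ need not exist.

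### 2.2 Kernel criteria and a Hilbert space representation

With $h=h_n$, the symmetrized kernel estimate is
$$\hat f_n^\theta(u)=\frac1{2n}\sum_{j=1}^n\big[K_h(u-e_j(\theta))+K_h(u+e_j(\theta))\big]. \tag{3}$$
The **plug-in criterion** is
$$\hat H_n(\theta)=-\int_{\mathbb R^d}\hat f_n^\theta\log\hat f_n^\theta . \tag{4}$$
This is criterion (8) of [17] with the truncation removed.

The theorem of [17] is stated, for $d=1$, for the **leave-one-out criterion**
$$\hat H^{\rm cv}_n(\theta)=-\frac1n\sum_{i=1}^nU_n(e_i(\theta))\log\hat f^\theta_{n,i}(e_i(\theta)). \tag{5}$$
Here $\hat f^\theta_{n,i}$ is (3) computed from the $n-1$ observations other than $Y_i$. The weight $U_n:\mathbb R\to[0,1]$ is continuous, equals 1 on $[-A_n,A_n]$ and vanishes outside $(-2A_n,2A_n)$, where $A_n\to\infty$. Terms with zero weight are omitted.

To analyse (4), set
$$g_i=K_h(\cdot-\varepsilon_i),\qquad g=\sum_{i=1}^n g_i,\qquad \psi(a,b)=(a+b)\log(a+b)-a\log a-b\log b .$$
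Since $\hat f_n^\theta(u)=[g(t+u)+g(t-u)]/(2n)$, we have
$$\hat H_n(\theta)=H(g/n)+\log2-\frac{S(t)}{2n},\qquad S(t)=\int\psi\big(g(x),g(2t-x)\big)\,dx. \tag{6}$$
Minimizing (4) therefore amounts to maximizing $S$.

We use the identity
$$\psi(a,b)=\int_0^\infty(1-e^{-sa})(1-e^{-sb})\,\frac{ds}{s^2}. \tag{7}$$
Both sides vanish on the axes and have mixed derivative $1/(a+b)$. This formula is classical in the theory of kernels on semigroups [4], and the resulting Hilbert structure of the Jensen–Shannon divergence is known [8].

Let $\|\cdot\|$ be the norm of $L^2(\mathbb R^d\times(0,\infty),\,dx\,ds/s^2)$, and put
$$V(x,s)=1-e^{-sg(x)},\qquad m=\mathbb EV .$$
By (7), $S(t)$ is the inner product of $V$ with its reflection about $t$. Let $\Gamma(t)\ge0$ be the same inner product with $m$ in place of $V$. As $P$ and $K$ are symmetric, $m$ is even in $x$, and so
$$G(t):=\Gamma(0)-\Gamma(t)=\tfrac12\,\|m-m(\cdot+2t,\cdot)\|^2 . \tag{8}$$
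Thus $\Gamma$ is maximal at the true value for every $P$, $n$ and $h$. It takes over the role of (2).

## 3 Consistency of the location estimators

### 3.1 Assumptions

The bandwidths $h_n\in(0,1]$ are deterministic unless stated otherwise. They need not tend to zero.

**Conditions K**

- **K1** $K$ is a symmetric Lipschitz probability density on $\mathbb R^d$.
- **K2** $\int|u|^dK(u)\,du<\infty$.
- **K3** $K(u)$ is a non-increasing function of $|u|$.

The normal and Epanechnikov kernels satisfy these conditions. Under Conditions K, (4) is finite. Also $S$ is continuous, nonnegative and vanishes at infinity (Appendix A). Hence the set $\hat\Theta_n$ of minimizers of (4) over $\Theta$ is nonempty. We put
$$\mathcal E_n=\sup_{\theta\in\hat\Theta_n}|\theta-\bar\theta|,\qquad \nu_n=\min(n,\ n^2h_n^d).$$
Consistency means $\mathcal E_n\to0$, so it concerns all global minimizers.

The next condition is used only for (5).

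**Condition F** The density $f$ on $\mathbb R$ is symmetric and bounded. For some $r>0$, the function $f_*(x)=\inf_{|y-x|<r}f(y)$ is bounded away from zero on compact sets, and $\int f|\log f_*|<\infty$.

Conditions F0–F2 of [17] imply F. They make $f$ bounded, continuous and positive. They also give $f_*(x)\ge f(|x|+r)$ for large $|x|$, so F1 of [17] supplies the integrability when $r$ is small.

### 3.2 Three steps towards the critical bandwidth

The proof for (4) has three parts.

**A)** Uniformly in $t\in\mathbb R^d$, $S(t)$ exceeds $\Gamma(t)$ by at most a multiple of $\sqrt{n\log n}$. The bound improves when $\Gamma(0)$ is small compared with $n$ (Lemmas 3 and 4).

**B)** For every symmetric law, $G(t)\ge c\,\nu_n\min(|t|^2,1)$. Moreover, $\Gamma(0)$ can be of order $n$ only if $G(t)$ is too, for $t$ away from zero (Lemma 5). This is what allows us to reach the boundary case $\nu_n\asymp\sqrt{n\log n}$.

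**C)** Mass placed near a long arithmetic progression produces fluctuations of order $\sqrt{n\log n}$ at false centres (Lemma 6). This gives the converse.

When the $g_i$ have disjoint supports, $S(t)$ is a weighted count of the pairs with $(\varepsilon_i+\varepsilon_j)/2$ close to $t$. Coincidence counts are known to be informative in sparse samples [12]. The phenomenon in C is analogous to the peak sidelobe level of random binary sequences [1].

### 3.3 Main results

The first theorem characterizes universal consistency. All three theorems are proved in Appendix C.

**Theorem 1** *Assume Conditions K and $0<h_n\le1$.*

*(i) Suppose that*
$$\liminf_{n\to\infty}\frac{n^3h_n^{2d}}{\log n}>0. \tag{9}$$
*Then, for every symmetric law $P$ and every closed $\Theta\ni\bar\theta$, almost surely*
$$\mathcal E_n\to0\qquad\text{and}\qquad \mathcal E_n=O\big((n\log n)^{1/4}\,\nu_n^{-1/2}\big).$$
*The convergence to zero also holds if $h_n$ is replaced by any data-dependent bandwidth in $[h_n,1]$.*

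*(ii) Suppose that (9) fails and $\Theta=\mathbb R^d$. Then there are a symmetric $C^\infty$ density $f$ and a subsequence along which $\inf_{\theta\in\hat\Theta_n}|\theta-\bar\theta|\to\infty$ in probability.*

In particular, if $h_n^d\ge1/n$, then $\mathcal E_n=O((\log n/n)^{1/4})$ almost surely for every symmetric law. The law may be discrete or singular, with arbitrarily heavy tails.

Square integrability of the density lowers the threshold further.

**Theorem 2** *Assume Conditions K and $0<h_n\le1$, and let $P$ have a symmetric density $f$.*

*(i) If $f\in L^2$ and $n^2h_n^d/\log^2n\to\infty$, then for every closed $\Theta\ni\bar\theta$, almost surely*
$$\mathcal E_n=O\big((\log^2n/\nu_n)^{1/4}\big)\to0 .$$

*(ii) Let $K$ have compact support and let $\bar\theta\in\operatorname{int}\Theta$. Suppose that $f$ is bounded away from zero near the origin. Suppose also that $f$ is dominated by a bounded non-increasing function of $|x|$ that is integrable on $\mathbb R^d$. If, for some $\eta>0$, $n^{2+\eta}h_n^d\le1$ for infinitely many $n$, then $\mathcal E_n$ does not tend to zero in probability.*

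Every density allowed in [17] satisfies the assumptions on $f$ in both parts.

The last theorem returns to the criterion (5).

**Theorem 3** *Let $d=1$ and let $\Theta$ be compact. Assume K1 and F, and let $B_n\ge\sup_{|y|<3A_n}1/f(y)$.*

*(i) If $h_n\to0$ and $nh_n/(B_n\log n)\to\infty$, then $\sup_{\Theta}|\hat H_n^{\rm cv}-H|\to0$ almost surely, and the minimizers of (5) converge almost surely to $\bar\theta$.*

*(ii) If $nh_n\to0$, then $\hat H_n^{\rm cv}(\bar\theta)\to+\infty$ in probability.*

Part (i) contains Theorem 1 of [17]. There $B_n=n^\alpha$ and $h_n=n^{-\alpha+o(1)}$, and these choices are now admissible for $\alpha<1/2$. If $A_n$ grows more slowly, every bandwidth exponent $0<\alpha<1$ is admissible.

For $d=1$ and $h_n=n^{-\alpha}$ with $\alpha>0$, the results are as follows, under the assumptions of the respective theorems.

| Statement | Errors | Holds for | Fails for |
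|---|---|---|---|
| Convergence of (5), as proved in [17] | smooth density | $\alpha<1/3$ | not addressed |
| Convergence of (5), Theorem 3 | Condition F | $\alpha<1$ | $\alpha>1$ |
| Consistency for (4), Theorem 1 | all symmetric laws | $\alpha<3/2$ | $\alpha\ge3/2$ |
| Consistency for (4), Theorem 2 | all $L^2$ densities | $\alpha<2$ | $\alpha>2$ (compactly supported kernel) |

## 4 Conclusion and extensions

The minimizer of the plug-in entropy remains consistent well beyond the range in which kernel density estimation works. Condition (9) is the exact limit when only symmetry is known.

Several questions are left open. The converse in Theorem 1 uses an unbounded parameter set, and we do not know the exact condition for compact $\Theta$. Theorem 2 identifies the critical exponent but does not decide the case $h_n^d=n^{-2}$. Its negative part concerns the whole set of minimizers, and does not exclude a consistent rule for breaking ties. We make no claim that the rates are optimal, and we do not study efficiency.

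The extension to regression requires a further argument, because there the first term of (6) also depends on $\theta$.

## Appendix

We take $\bar\theta=0$, $n\ge3$ and $h=h_n$, and write $f_h=K_h*P$. Conditions K are in force except in the proof of Theorem 3. Unless stated otherwise, the positive constants $C$ and $c$ depend only on $K$ and $d$.

### Appendix A: elementary expressions and inequalities

For $a,b>0$,
$$\psi(a,b)=\min_{r>0}\{a\log(1+r)+b\log(1+1/r)\}, \tag{10}$$
with the minimum attained at $r=b/a$. Hence $\psi$ is concave, homogeneous of degree one, and non-decreasing in each argument. It follows that $\psi$ is superadditive in the pair $(a,b)$. Since it vanishes on the axes, it is subadditive in each argument separately. Also,
$$\psi(a,a)\le2a,\qquad\psi(a,b)\le2\sqrt{ab},\qquad\psi(a,b)\le a+a\log(1+b/a). \tag{11}$$

For nonnegative integrable functions, define
$$\Psi_t(F,F')=\int\psi(F(x),F'(2t-x))\,dx=\Psi_t(F',F).$$
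Then $S(t)=\Psi_t(g,g)$, and $\Gamma(t)=\mathbb E\Psi_t(g,g')$ with $g'$ an independent copy of $g$. From (10), subadditivity and (11),
$$\Psi_t(F,F')\le\psi(\|F\|_1,\|F'\|_1),\qquad|\Psi_t(F,F')-\Psi_t(F,F'')|\le2\big(\|F\|_1\|F'-F''\|_1\big)^{1/2}. \tag{12}$$

Writing $K$ as an integral of indicators of balls gives $\|K(\cdot+v)-K\|_1\le C|v|$. Therefore
$$|S(t)-S(t')|+|\Gamma(t)-\Gamma(t')|\le Cn\,(|t-t'|/h)^{1/2}. \tag{13}$$

Let $w(u)=\int\psi(K(x),K(x+u))\,dx$. Subadditivity gives
$$S(t)\le\sum_{i,j}w\Big(\frac{\varepsilon_i+\varepsilon_j-2t}h\Big), \tag{14}$$
with equality if the $g_i$ have disjoint supports. Moreover,
$$w(u)\le C|u|^{-1/2},\qquad\int w<\infty. \tag{15}$$
For the first bound, note that one of $|x|$ and $|x+u|$ is at least $|u|/2$. Then apply (11) and the Cauchy–Schwarz and Markov inequalities. For the second, take $r=(|x|/|y|)^{2d}$ in (10):
$$\iint\psi(K(x),K(y))\,dx\,dy\le2\int K(x)\int\log\Big(1+\frac{|x|^{2d}}{|y|^{2d}}\Big)dy\,dx=C\int|x|^dK(x)\,dx .$$

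Finally, $m^2\le\mathbb EV^2$, so (7) and (11) give
$$\int_0^\infty m(x,s)^2\,\frac{ds}{s^2}\le2nf_h(x),\qquad\Gamma(0)\le2n. \tag{16}$$
If $f\in L^2$, then $\|f*f\|_\infty\le\|f\|_2^2$. Subadditivity then yields
$$\Gamma(0)\le n^2\,\mathbb Ew\big((\varepsilon_1+\varepsilon_2)/h\big)\le Cn^2h^d\|f\|_2^2. \tag{17}$$

### Appendix B: six lemmas

The first two lemmas are published results.

**Lemma 1** (Boucheron, Lugosi and Massart [5, Theorem 1]; see also Maurer [11]) *Let $Z\ge0$ be an integrable function of $n$ independent variables, and let $Z_i$ be a function of all of them except the $i$-th. Suppose that $0\le Z-Z_i\le M$ and $\sum_i(Z-Z_i)^2\le aZ+b$, with $a,b\ge0$. Put $v=a\mathbb EZ+b$. Then, for $y>0$,*
$$\mathbb P(Z\ge\mathbb EZ+y)\le e^{-y^2/(2v+ay)},\qquad\mathbb P(Z\le\mathbb EZ-y)\le e^{-y^2/(2v+My/3)} .$$

This is the result of [5] for weakly self-bounding functions, applied to $Z/M$.

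**Lemma 2** (Raič [15, Theorem 1.1], after Bentkus [2]) *Let $X_b$ be independent centred vectors in $\mathbb R^T$ whose sum has identity covariance. For every measurable convex set, its probabilities under the law of $\sum_bX_b$ and under $\mathcal N(0,I_T)$ differ by at most $(42T^{1/4}+16)\sum_b\mathbb E|X_b|^3$.*

**Lemma 3** *For every $t$, $|\mathbb ES(t)-\Gamma(t)|\le C\log n$.*

*Proof.* The difference is the integral of $\operatorname{Cov}(V(x,s),V(2t-x,s))$ against $dx\,ds/s^2$. Fix $x$ and $s$, and put
$$u=1-e^{-sg_1(x)},\qquad v=1-e^{-sg_1(2t-x)},$$
$$p=\mathbb Eu,\qquad q=\mathbb Ev,\qquad z=\mathbb E(uv),\qquad p^*=\max(p,q).$$
The covariance equals $(1-p-q+z)^n-(1-p-q+pq)^n$. Since $0\le1-p-q+z\le1-p^*$, the mean value theorem places it between
$$-npq\,[(1-p)(1-q)]^{n-1}\qquad\text{and}\qquad nz(1-p^*)^{n-1}.$$
We use the inequality $ny(1-y)^{n-1}\le1-(1-y)^n$ for $y\in[0,1]$.

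The lower bound is then at least $-m(x,s)m(2t-x,s)/n$. This integrates to $-\Gamma(t)/n\ge-2$.

For the upper bound, one of $x$ and $2t-x$ is at distance at least $|x-t|$ from $\varepsilon_1$. By K3, $\min(u,v)\le1-e^{-sK_h(x-t)}$, and so $z\le2p^*(1-e^{-sK_h(x-t)})$. Also $1-p^*\ge e^{-sK_h(0)}$. The covariance is therefore at most
$$2\big(1-e^{-sK_h(x-t)}\big)\big(1-e^{-snK_h(0)}\big).$$
By (7) and (11), its integral is at most
$$2\int\psi(K(x),nK(0))\,dx\le2+2\log(n+1)+2\int K\log\frac{K(0)}K .$$
The last integral is finite, because $K$ is bounded and has a first moment. ∎

**Lemma 4** *For $2\le\lambda\le2\log n$, put*
$$\Delta_\lambda=\sqrt{\big(\lambda\Gamma(0)+ne^{-\lambda/2}\big)\log n}+\log^2n .$$
*With probability at least $1-n^{-5}$,*
$$S(0)\ge\Gamma(0)-C\Delta_\lambda\qquad\text{and}\qquad S(t)\le\Gamma(t)+C\Delta_\lambda\quad\text{for all }t\in\mathbb R^d .$$
*The constant $C$ does not depend on $P$, $n$, $h$ or $\lambda$.*

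*Proof.* *a) Increments.* Fix $t$ and write $\tilde g(x)=g(2t-x)$. Let $D_i\ge0$ be the decrease of $S(t)$ when the $i$-th observation is removed. Concavity in each argument gives
$$\psi(a-a',b-b')\ge(1-a'/a)(1-b'/b)\,\psi(a,b)$$
for $0\le a'\le a$ and $0\le b'\le b$. Put $\zeta=\psi(g,\tilde g)/g$, with $\zeta=0$ where $g=0$. The change of variable $x\mapsto2t-x$ then shows that
$$D_i\le2\int g_i\zeta .$$
By (11), $\zeta\le1+\log(1+\tilde g/g)$. Since $g_i$ is a density and $\int g_i\tilde g/g\le n$, Jensen's inequality gives
$$D_i\le M:=2+2\log(n+1).$$

The Cauchy–Schwarz inequality gives $\sum_iD_i^2\le4\int g\zeta^2$. Where $\zeta\le\lambda$, we have $g\zeta^2\le\lambda\psi(g,\tilde g)$. Where $\zeta>\lambda\ge2$, we have $\tilde g/g\ge e^{\zeta-1}-1\ge e^\zeta/5$, and hence
$$g\zeta^2\le5\tilde g\,\zeta^2e^{-\zeta}\le11\,\tilde g\,e^{-\lambda/2}.$$
Consequently,
$$\sum_iD_i^2\le4\lambda S(t)+44\,ne^{-\lambda/2}.$$
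By Lemma 3 and (8), $\mathbb ES(t)\le\Gamma(0)+C\log n$. Lemmas 1 and 3 now show that for every $\gamma>0$ there is a constant $C_\gamma$ with
$$\mathbb P\big(|S(t)-\Gamma(t)|>C_\gamma\Delta_\lambda\big)\le n^{-\gamma}\qquad\text{for each fixed }t. \tag{18}$$

*b) Uniformity over $\mathbb R^d$.* Suppose that $|\varepsilon_i+\varepsilon_j-2t|>hn^4$ for all $i,j$. Then $S(t)\le C$ by (14) and (15), which suffices because $\Gamma(t)\ge0$.

Every other $t$ lies within $\sqrt d\,hn^{-2}$ of one of the points
$$t_{ijl}=\tfrac12(\varepsilon_i+\varepsilon_j)+hn^{-2}l,\qquad l\in\mathbb Z^d,\quad|l|_\infty\le n^6 .$$
By (13), it is enough to treat these points. There are at most $n^2(3n^6)^d$ of them.

Fix $i,j,l$. Let $S'$ be computed after replacing $\varepsilon_i$ and $\varepsilon_j$ by independent copies, with a single replacement if $i=j$. Then $\sup_t|S(t)-S'(t)|\le2M$. The process $S'$ has the law of $S$ and is independent of $t_{ijl}$. So (18) applies to $S'(t_{ijl})$ conditionally on $t_{ijl}$. A union bound, with $\gamma$ large in terms of $d$, completes the proof. ∎

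**Lemma 5** *Let $\xi$ have density $K$ and be independent of $\varepsilon_1$, and put $\tau(R)=\mathbb P(|\varepsilon_1|+|\xi|\ge R)$. Let $t\ne0$, $\delta=\min(|t|,1)$ and $0<h\le1$. Then*
$$\Gamma(0)\le16R^2\delta^{-2}G(t)+6n\tau(R)\qquad\text{for all }R\ge1, \tag{19}$$
$$G(t)\ge c_P\,\delta^2\min(n,n^2h^d), \tag{20}$$
*where $c_P>0$ depends only on $P$, $K$ and $d$.*

*Proof.* Let $N=\lceil R/|t|\rceil\le2R/\delta$. Translation by $2Nt$ maps $\{|x|<R\}$ into $\{|x|\ge R\}$. By (8) and the triangle inequality,
$$\|m-m(\cdot+2Nt,\cdot)\|\le N\sqrt{2G(t)}. \tag{21}$$
Hence
$$\|m1_{|x|<R}\|\le N\sqrt{2G(t)}+\|m1_{|x|\ge R}\| .$$
Since $\int_{|x|\ge R}f_h\le\tau(R)$, (16) gives $\|m1_{|x|\ge R}\|^2\le2n\tau(R)$. Squaring and adding proves (19).

For (20), define $\mu(x)\ge0$ by
$$\mu(x)^2=\int_0^{h^d}m(x,s)^2\,\frac{ds}{s^2} .$$
We have $m=1-(1-p)^n$, where $p=\mathbb E(1-e^{-sg_1(x)})$. For $s\le h^d$ we have $sg_1\le K(0)$, so $c\,sf_h\le p\le sf_h$. Thus $c\min(1,nsf_h)\le m\le nsf_h$, and integration gives
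$$c\min\big(\sqrt{nf_h},\ nh^{d/2}f_h\big)\le\mu\le nh^{d/2}f_h .$$

Choose $R_0\ge1$ with $\tau(R_0)\le1/2$, and let $I=\{|x|<R_0\}$. One of the sets $I\cap\{nh^df_h>1\}$ and $I\cap\{nh^df_h\le1\}$ has $f_h$-mass at least $1/4$. So, for a constant $c_0>0$,
$$\Gamma(0)\ge\int_I\mu^2\ge c_0n\qquad\text{or}\qquad\int_I\mu\ge c_0nh^{d/2}.$$
Choose $R\ge R_0$ with $\tau(R)\le c_0/12$.

In the first case, (19) gives $G(t)\ge c_0n\delta^2/(32R^2)$.

In the second case, $\int_I\mu(x+2Nt)\,dx\le nh^{d/2}\tau(R)$. By the Cauchy–Schwarz inequality and (21),
$$\tfrac12c_0nh^{d/2}\le\int_I[\mu(x)-\mu(x+2Nt)]\,dx\le\operatorname{vol}(I)^{1/2}N\sqrt{2G(t)} .$$
Both cases imply (20). ∎

**Lemma 6** *Fix $\beta\in(0,1)$. Throw a Binomial$(n,\beta)$ number of points independently and uniformly into $2n$ cells, with counts $N_i^-,N_i^+$ for $1\le i\le n$. Put*
$$T=\lfloor n^{1/12}\rfloor,\qquad Q_j=\sum_{i=1}^{n-j}\psi(N_i^-,N_{i+j}^+).$$
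*There is $c_\beta>0$ such that*
$$\mathbb P\Big(\max_{1\le j\le T}Q_j-Q_0\ge c_\beta\sqrt{n\log n}\Big)\to1 .$$

*Proof.* Constants here may depend on $\beta$.

*a) Reduction to independent counts.* Replace the number of points by a Poisson$(n\beta)$ variable, using the same sequence of throws. This adds or removes $O_{\mathbb P}(\sqrt n)$ points. With probability tending to one, all counts in both samples are at most $\log n$. Each added or removed point then changes each $Q_j$ by at most $\psi(1,\log n)=O(\log\log n)$. The total change is $o_{\mathbb P}(\sqrt{n\log n})$, uniformly in $j$. We may therefore take the counts to be i.i.d. Poisson$(\beta/2)$.

*b) Removal of the linear terms.* Write the Hoeffding decomposition
$$\psi(a,b)=\psi_0+\psi_1(a)+\psi_1(b)+\psi_2(a,b),$$
where $\psi_1$ is centred and $\psi_2$ is centred in each argument separately. All moments are finite. The variance $\sigma^2$ of $\psi_2$ is positive, since $\psi$ vanishes on the axes and $\psi(1,1)>0$. The variables $\psi_2(N_i^-,N_{i'}^+)$ are orthogonal for distinct pairs $(i,i')$.

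We have $Q_0=n\psi_0+O_{\mathbb P}(\sqrt n)$. Shifting an index by $j\le T$ changes the linear sums by $O_{\mathbb P}(T)$, uniformly in $j$. Hence, uniformly in $1\le j\le T$,
$$Q_j-Q_0\ge\sum_{i\le n-T}\psi_2(N_i^-,N_{i+j}^+)-O_{\mathbb P}(\sqrt n).$$

*c) Normal approximation.* Put $J=\lfloor n/T^2\rfloor$ and
$$I_b=(b-1)T^2+\{1,\dots,T^2-T\},\qquad1\le b\le J .$$
For large $n$, at most $2n/T$ indices $i\le n-T$ lie outside these blocks. By orthogonality, their contributions have second moments whose sum over $j\le T$ is at most $2\sigma^2n$. These contributions are thus uniformly $O_{\mathbb P}(\sqrt n)$.

The vectors
$$X_b=\frac1{\sigma\sqrt{J(T^2-T)}}\Big(\sum_{i\in I_b}\psi_2(N_i^-,N_{i+j}^+)\Big)_{1\le j\le T}$$
are independent and centred, and their sum has identity covariance. By Minkowski's inequality, each coordinate has $L^3$ norm at most $CT/\sqrt J$. So $\mathbb E|X_b|^3\le CT^{9/2}J^{-3/2}$, and the error in Lemma 2 is
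$$O(T^{23/4}n^{-1/2})=o(1).$$
The convex set $\{x:\max_jx_j\le\sqrt{\log T}\}$ has standard normal probability tending to zero. Since $J(T^2-T)\log T\sim(n\log n)/12$, the lemma follows. ∎

### Appendix C: proofs of Theorems 1, 2 and 3

On the event of Lemma 4, every maximizer $t$ of $S$ over $\Theta$ satisfies $S(t)\ge S(0)$, and hence
$$G(t)\le C\Delta_\lambda. \tag{22}$$
For any deterministic choice of $\lambda=\lambda_n\in[2,2\log n]$, the Borel–Cantelli lemma shows that (22) holds almost surely for all large $n$.

**Proof of Theorem 1.**

*a) Consistency.* By (9), $\nu_n\ge c_1\sqrt{n\log n}$ for some $c_1>0$ and all large $n$. Fix $\delta_0\in(0,1)$, and suppose that a maximizer satisfies $|t|\ge\delta_0$. By (20),
$$G(t)\ge c_2\sqrt{n\log n},\qquad c_2=c_Pc_1\delta_0^2 .$$
Insert (19) into (22) and divide by $G(t)$. This gives
$$1\le C\Big(\frac{16\lambda R^2\log n}{\delta_0^2\,G(t)}\Big)^{1/2}+\frac C{c_2}\big(6\lambda\tau(R)+e^{-\lambda/2}\big)^{1/2}+\frac{C\log^2n}{G(t)} .$$
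Choose first $\lambda$ and then $R$, both independent of $n$, so that the middle term is at most $1/2$. The other two terms tend to zero, which gives a contradiction for large $n$. Thus $\mathcal E_n\to0$ almost surely.

*b) Rate.* By (16), $\Delta_2\le C\sqrt{n\log n}$. Together, (20) and (22) give
$$c_P\,\nu_n\min(\mathcal E_n^2,1)\le C\sqrt{n\log n},$$
which is the stated rate.

*c) Data-dependent bandwidths.* For $h\le h'\le he^{1/n^2}$, K3 gives $K_{h'}\ge(h/h')^dK_h$. Hence $\|K_h-K_{h'}\|_1\le2d/n^2$. By (12), the corresponding functions $S$ differ uniformly by at most $C$.

Apply Lemma 4 simultaneously to the $O(n^2\log n)$ bandwidths $e^{-j/n^2}$, $j\ge0$, that lie in $[h_n,1]$. The failure probabilities remain summable. A maximizer for any $h\in[h_n,1]$ then satisfies (22) for the next larger grid bandwidth, with a larger constant. Step a) is uniform over these bandwidths. This proves (i).

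*d) Construction for (ii).* Let $\mathbb L$ be an infinite set of integers along which $n^2h_n^d=o(\sqrt{n\log n})$. We shall choose $2\le n_1<n_2<\cdots$ in $\mathbb L$, with $n_k\ge n_{k-1}^3$.

Fix a unit vector $\omega$. The *sites of level $k$* are the points $\pm in_k^4\omega$ for $1\le i\le n_k$. Let $f_k$ be the density of a uniformly chosen site of level $k$ plus an independent perturbation. The perturbation has a symmetric $C^\infty$ density supported in the ball of radius $h_{n_k}n_k^{-2}$. Set
$$f=\sum_{k\ge1}2^{-k}f_k .$$
The sum is locally finite, so $f$ is a symmetric $C^\infty$ density.

Fix $k$ and $n_1,\dots,n_{k-1}$, and write $n=n_k$. We claim that, as $n\to\infty$ in $\mathbb L$,
$$\mathbb P\Big(\sup_{|t|\le n}S(t)<\sup_tS(t)\Big)\to1, \tag{23}$$
uniformly over the later choices $n_{k+1},n_{k+2},\dots$.

Given the claim, choose the $n_k$ successively so that this probability exceeds $1-1/k$. At sample size $n_k$, all minimizers then have norm greater than $n_k$ with probability at least $1-1/k$. This proves (ii).

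It remains to prove (23). Let $N_i^\pm$ count the observations at the sites $\pm in^4\omega$. These are the counts of Lemma 6 with $\beta=2^{-k}$.

*e) Lower bound at false centres.* Put $t_j=jn^4\omega/2$. Discarding the observations of the other levels can only decrease $S$. Moving the remaining observations to their sites changes $g$ by at most $C/n$ in $L^1$. By (12), it changes $S$ by at most $C$.

Reflection about $t_j$ exchanges the sites $-in^4\omega$ and $(i+j)n^4\omega$. Superadditivity and homogeneity of $\psi$ give
$$S(t_j)\ge2Q_j-C,\qquad1\le j\le T. \tag{24}$$

*f) Upper bound for $|t|\le n$.* Put all observations of levels below $k$ in one group. Let each site of level at least $k$ form a group of its own. By subadditivity, $S(t)$ is at most the sum of $\Psi_t$ over ordered pairs of groups. There are four kinds of pairs.

1. *Opposite sites of level $k$.* By (12), these contribute at most $2Q_0$.

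2. *Opposite sites of a higher level.* Each such site has probability at most $1/n_{k+1}\le n^{-3}$. With probability at least $1-1/n$, no two opposite sites are both occupied, and the contribution is zero.

3. *The first group with itself, when $k>1$.* Its observations come from a fixed bounded symmetric density. Enlarge this sample to size $n$, which can only increase the contribution. By (17) and Lemma 4 with $\lambda=2\log n$, the contribution is $O_{\mathbb P}(n^2h^d+\log^2n)$, uniformly in $t$.

4. *All other pairs.* For large $n$, the observations involved satisfy $|\varepsilon_i+\varepsilon_j-2t|\ge n^4/2$. By subadditivity and (15), the total contribution is at most $C$.

Therefore
$$\sup_{|t|\le n}S(t)\le2Q_0+o_{\mathbb P}(\sqrt{n\log n}),$$
uniformly over the later choices. Together with (24) and Lemma 6, this proves (23). ∎

**Proof of Theorem 2.** Constants may now depend on $f$.

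*a) Proof of (i).* By (16) and (17), $\Gamma(0)\le C\nu_n$. Take $\lambda=2\log n$. Since $\nu_n/\log^2n\to\infty$, we have $\Delta_\lambda\le C\sqrt{\nu_n}\log n$. Then (20) and (22) give
$$\min(\mathcal E_n^2,1)\le C\log n/\sqrt{\nu_n}$$
almost surely for all large $n$.

*b) Reduction modulo a lattice.* For (ii), we work along the given subsequence. Choose $\ell>0$ such that $[0,2\ell]^d\subset\Theta$ and $f\ge c$ on $[-5\ell,5\ell]^d$. Write
$$\varepsilon_i=\xi_i+\ell Z_i,\qquad\xi_i\in[0,\ell)^d,\quad Z_i\in\mathbb Z^d .$$
The domination assumption implies that the density $f^\circ=\sum_{q\in\mathbb Z^d}f(\cdot+\ell q)$ of $\xi_i$ is bounded.

Let $|x|_\circ$ be the distance from $x$ to $\ell\mathbb Z^d$. Let $r_K$ be the radius of the support of $K$, and put $b=2r_Kh$. Then $w(u/h)=0$ for $|u|\ge b$. Fix an integer $k>1+2/\eta$, and consider two events determined by the $\xi_i$:

- $\Omega_1$: $|2\xi_i-2\xi_j|_\circ>4b$ for all $i\ne j$.
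- $\Omega_2$: there are no $k$ disjoint pairs of distinct indices whose sums $\xi_i+\xi_j$ all lie within $|\cdot|_\circ$-distance $2b$ of the first sum.

Their complements have probabilities at most $Cn^2h^d$ and $n^{2k}(Ch^d)^{k-1}$ respectively. Both bounds tend to zero.

On $\Omega_1$ we have $|\xi_i-\xi_j|_\circ>2b$ for $i\ne j$. So the $g_i$ have disjoint supports, and (14) is an equality. In particular, $S(t)\le W(2t)$, where
$$W(y)=\sum_{i,j}\sum_{q\in\mathbb Z^d}w\Big(\frac{\xi_i+\xi_j-y-\ell q}h\Big).$$
The function $W$ is continuous and periodic, and depends only on the $\xi_i$. Let $y^*\in[0,\ell]^d$ be a measurably chosen maximizer.

*c) Lifting the maximum to a false centre.* Call $(i,j)$ *active* if $|\xi_i+\xi_j-y^*-\ell q_{ij}|<b$ for some $q_{ij}\in\mathbb Z^d$. For large $n$, this $q_{ij}$ is unique and lies in $\{-1,0,1,2\}^d$.

On $\Omega_1$, each index has at most one active partner, and at most one index is its own partner. On $\Omega_1\cap\Omega_2$, fewer than $2k$ indices are therefore active.

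Choose $q^*\in\{1,2\}^d$. If some pair $(i,i)$ is active, choose it so that $q^*-q_{ii}\in2\mathbb Z^d$. Consider the event on which

- $Z_i=0$ and $Z_j=q^*-q_{ij}$ for each active pair with $i<j$, and
- $Z_i=(q^*-q_{ii})/2$ for an active pair $(i,i)$.

Given the $\xi_i$, the $Z_i$ are independent. Each prescribed value has conditional probability $f(\xi_i+\ell Z_i)/f^\circ(\xi_i)\ge c'$, for a constant $c'\in(0,1)$. The event thus has conditional probability at least $(c')^{2k}$.

On this event, put $t^*=(y^*+\ell q^*)/2$, which lies in $[\ell/2,3\ell/2]^d\subset\Theta$. Every active pair satisfies
$$\varepsilon_i+\varepsilon_j-2t^*=\xi_i+\xi_j-y^*-\ell q_{ij}.$$
Hence $S(t^*)\ge W(y^*)\ge\sup_tS(t)$, so $t^*\in\hat\Theta_n$. We conclude that
$$\mathbb P(\mathcal E_n\ge\ell/2)\ge(c')^{2k}(1-o(1))$$
along the subsequence. ∎

**Proof of Theorem 3.** Constants may depend on $K$, $f$ and $\Theta$. With $\hat g_i=(g-g_i)/(n-1)$, we have
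$$\hat f^t_{n,i}(e_i(t))=\tfrac12\big[\hat g_i(\varepsilon_i)+\hat g_i(2t-\varepsilon_i)\big].$$

*a) Replacement of $\hat g_i$ by $f_h$.* Let $L$ be the diameter of $\Theta$. If $U_n(\varepsilon_i-t)>0$, then both arguments above lie in $I_n=[-2A_n-L,\,2A_n+L]$. For large $n$, we have $f_h\ge1/(2B_n)$ on $I_n$. We also have $6A_n\le B_n\le n$ and $h\ge1/n$.

For $x\in I_n$ and $0<\eta<1$, the multiplicative Chernoff bound gives
$$\mathbb P\Big(\Big|\frac{g(x)}{nf_h(x)}-1\Big|>\eta\Big)\le2\exp(-c\eta^2nh/B_n).$$
This decreases faster than any power of $n$. Both $g/n$ and $f_h$ are $Cn^2$-Lipschitz, so we may pass from a grid of mesh $n^{-4}$ to all of $I_n$. Moreover, $g_i/(n-1)\le C/(nh)=o(1/B_n)$. Thus $\hat g_i/f_h\to1$ almost surely, uniformly in $i$ and on $I_n$.

It follows that, almost surely and uniformly in $t\in\Theta$,
$$\hat H_n^{\rm cv}(t)=-\frac1n\sum_iU_n(\varepsilon_i-t)\,\phi_{h,t}(\varepsilon_i)+o(1),\qquad\phi_{h,t}(x)=\log\frac{f_h(x)+f_h(2t-x)}2 .$$

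*b) Uniform convergence.* Define $\phi_{0,t}$ with $f$ in place of $f_h$. By symmetry, $H(t)=-\mathbb E\phi_{0,t}(\varepsilon_1)$.

For small $h$ we have $f_*/2\le f_h\le\|f\|_\infty$. Hence $|\phi_{h,t}|$ and $|\phi_{0,t}|$ are bounded by $\Lambda=C+|\log f_*|$. This function is locally bounded and $P$-integrable.

Fix $R$. By the strong law, the terms with $|\varepsilon_i|>R$ contribute at most $\mathbb E[\Lambda(\varepsilon_1)1_{|\varepsilon_1|>R}]+o(1)$, uniformly in $t$.

For the other terms, the weight equals 1 for large $n$. On $[-R,R]$, the functions $\phi_{h,t}$ are bounded by a constant $C_R$ and are $C_Rn^2$-Lipschitz in $t$. Hoeffding's inequality on a grid of mesh $n^{-3}$ shows that their empirical means differ from their expectations by $o(1)$, uniformly in $t$ and almost surely. Finally,
$$\sup_t\,\mathbb E\big[\,|\phi_{h,t}-\phi_{0,t}|(\varepsilon_1)\,1_{|\varepsilon_1|\le R}\big]\le C_R\|f_h-f\|_1\to0 .$$
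Letting $R\to\infty$ proves the uniform convergence.

The same truncation, together with the continuity of translation in $L^1$, shows that $H$ is continuous. By (2), its unique minimizer is 0. Compactness of $\Theta$ then gives the convergence of the minimizers, which proves (i).

*c) Divergence.* Suppose that $nh\to0$, and put $X_i=\hat f^0_{n,i}(\varepsilon_i)$. Since $\mathbb EX_i\le\|f\|_\infty$, we have $n^{-1}\sum_i\log^+X_i=O_{\mathbb P}(1)$.

Let $r_n=(nh)^{-1/2}$. The probability that some $\pm\varepsilon_j$ with $j\ne1$ lies within $r_nh$ of $\varepsilon_1$ is at most $4\|f\|_\infty nhr_n\to0$. The points farther away contribute to $X_1$ a quantity with expectation at most $\|f\|_\infty\int_{|u|>r_n}K\to0$. Thus $X_1\to0$ in probability.

For each $\eta\in(0,1)$, the proportion of indices with $X_i\le\eta$ and $U_n(\varepsilon_i)=1$ therefore tends to one in probability. Hence
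$$\hat H_n^{\rm cv}(0)\ge(1-o_{\mathbb P}(1))\log(1/\eta)-O_{\mathbb P}(1),$$
where the last term does not depend on $\eta$. This proves (ii). ∎
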